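# Possible Orderings of Gaussian Measurement Subsets in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which rankings of measurement subsets a Gaussian model can produce. Cover and Van Campenhout (1977) showed that every ordering compatible with inclusion occurs in some normal classification problem when measurements may be vectors. We show that their theorem is false for scalar measurements as soon as there are seven of them. We then determine the dimension that subset selection requires. Realising every ranking of equally sized subsets of $n$ measurements takes $\Theta(2^{n/2}/n)$ coordinates per measurement, and realising every ranking at one fixed size $k\ge2$ takes $\Theta(n^{k/2-1})$. With $d$ coordinates, the logarithm of the number of realisable orderings has order $\min\{n^3d^2,n2^n\}$. The constructions use invisible covariance directions, which move the value of one subset while leaving the others fixed. For orderings that also interleave subsets of different sizes, dimension $O(n^3\varphi^n)$ suffices, where $\varphi$ is the golden ratio; the exact exponent in this last case remains open.

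## 1 Introduction

The usefulness of a measurement depends on the measurements taken with it. The best single measurement need not belong to the best pair, and the best pair need not extend to the best triple. Cover and Van Campenhout (1977) showed that there is no limit to such anomalies. Any ordering of subsets in which added measurements help is the ordering by Bayes error in some problem $\mathcal N(\mu,K)$ against $\mathcal N(-\mu,K)$. Their model allows each measurement to be a vector. This leaves the question of whether scalar measurements suffice and, if they do not, how large the vectors must be. We call this the *dimension problem* for possible orderings.

The question matters because the theorem is a standard argument that optimal feature selection requires exhaustive search (Jain et al., 2000), and a feature is usually one number. For unrestricted distributions, scalar features do realise every ordering (Devroye et al., 1996, Chapter 32). Linear discriminant analysis and subset regression, however, work with a mean vector and a covariance matrix. We know of no earlier answer to the dimension problem in that setting.

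Our method comes from a different question. Zhang (2026) asks whether data from one observation protocol determine the predictive value of another. The obstruction found there is an *invisible direction*: a covariance perturbation that the first protocol cannot detect, but along which the second protocol's value has a non-zero derivative. We turn this obstruction into a construction. If each subset has a direction that changes its value and no other, then tied values can be separated in any desired order. The task is to fit as many such directions as possible into a covariance matrix of given size.

We show that a constant fraction of the covariance parameters can be used in this way, until all subsets are controlled. A sign-pattern count gives matching lower bounds. The same count disproves the scalar version of the theorem for $n\ge7$ (Theorem 4). The two arguments determine, up to constant factors, the dimension needed to rank equally sized subsets arbitrarily (Theorems 8 and 9) and the logarithm of the number of orderings in every dimension (Theorem 10).

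Small perturbations cannot place a large subset below a much smaller one when their initial values are far apart. For such orderings we give a separate construction. It reduces the dimension from the $2^{n-1}$ coordinates used by one block per subset to $O(n^3\varphi^n)$, with $\varphi=1.618\ldots$ (Theorem 12).

Section 2 sets up the model, and Section 3 derives the restrictions imposed by bounded dimension. Section 4 develops the perturbation method, and Section 5 treats unrestricted orderings. Section 6 covers earlier work, Sections 7 and 8 close the main text, and the appendices contain the remaining proofs.

## 2 Problem Formulation and Subset Value

### 2.1 Gaussian Measurements and Orderings

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A *model of dimension $d$* consists of measurements $Y_1,\dots,Y_n\in\mathbb R^d$ satisfying

$$Y=\mu\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,K),\qquad K\succ0,$$

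where $\theta$ is a scalar target. A subscript $S$ selects the coordinates of the measurements in $S\subseteq[n]$. The *value* of $S$ is

$$q(S)=\mu_S^\top K_S^{-1}\mu_S,\qquad q(\varnothing)=0. \tag{1}$$

If $\theta=\pm1$ with equal probabilities, the Bayes error is $\Phi(-\sqrt{q(S)})$. If $\theta$ is standard normal, the population $R^2$ is $q(S)/\{1+q(S)\}$. Classification and regression therefore produce the same rankings.

A measurement with fewer than $d$ coordinates can be padded with independent noise. Stacking models with independent noises adds their values and adds the coordinate counts of each measurement.

**Definition 1 (Orderings and selection profiles).** An *ordering* is a strict total order $\prec$ on the subsets of $[n]$ such that $S\prec T$ whenever $S\subsetneq T$. A *selection profile* consists of one strict total order on the $k$-subsets for each $k$. A model *realises* either object if $q(S)<q(T)$ for every prescribed comparison $S\prec T$.

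A selection profile contains all comparisons that arise in choosing the best $k$ measurements. We write $N(n,d)$ for the number of orderings realised in dimension $d$. The least dimensions that realise every order on the $k$-subsets, every selection profile and every ordering are denoted by

$$d_k(n)\le d_{\rm sel}(n)\le d_{\rm all}(n).$$

### 2.2 Limit Models

The constructions are simpler when noiseless coordinates and unknown nuisance parameters are allowed. A *limit model* has the form $Y=\mu\theta+B\zeta+G\xi$, with nuisance vector $\zeta$ and standard normal noise $\xi$. Its value is

$$q(S)=\min_{\zeta,\xi}\{\|\xi\|^2:\ \mu_S+B_S\zeta+G_S\xi=0\}, \tag{2}$$

and we require the constraint to be feasible for every $S$. Thus $q(S)$ is the least noise energy that hides a unit change of the target from $S$. For $B=0$ and $K=GG^\top\succ0$, the minimum-norm formula recovers (1). Equation (2) also shows that $q$ is monotone under inclusion.

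**Lemma 2 (Basic operations).**

(i) The values of a limit model are limits of values of ordinary models of the same dimension. Any strict comparisons it realises are therefore realised by an ordinary model.

(ii) For $U\subseteq[n]$, $r\ge1$ and $c\ge0$, the function $c\,\mathbf 1\{|S\cap U|\ge r\}$ is the value of a limit model with one coordinate for each member of $U$.

(iii) Let $W$ be a linear form in $(\theta,\zeta,\xi)$ and let $a\subseteq[n]$. Using new nuisance parameters and at most one coordinate per measurement, one can add to (2) the constraint $W|_{\theta=1}=0$ for all non-empty $S\supseteq a$, without constraining any other $S$.

Appendix A gives the proof. Part (ii) already shows that $d_{\rm all}(n)\le2^{n-1}$: use one block $c_T\mathbf 1\{T\subseteq S\}$ for each non-empty $T$, with $c_T$ doubling along the ordering.

## 3 Restrictions in Bounded Dimension

### 3.1 Counting Criterion

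Put $D=nd$. A model has $v=D(D+3)/2$ parameters, and each comparison of two values is a polynomial inequality in them. We use the following bound of Warren (1968, Theorem 3): if $m\ge v$, then $m$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(4e\delta m/v)^v$ sign patterns without zeros.

**Lemma 3 (Number of comparison patterns).** On any fixed list of $m\ge1$ pairs of subsets, models of dimension $d$ produce at most $(22m)^v$ patterns of strict comparisons. In particular, they realise at most $2^{(n+2)D(D+3)}$ orderings, and at most that many selection profiles.

*Proof.* Let $P_S=\mu_S^\top\operatorname{adj}(K_S)\mu_S$, with $P_\varnothing=0$ and $\det K_\varnothing=1$. The difference $q(S)-q(T)$ has the sign of

$$P_S\det K_T-P_T\det K_S, \tag{3}$$

whose degree is at most $\delta=2D+1$. Since $4e\delta/v\le16e/D\le22$, Warren's bound gives the first claim when $m\ge v$. When $m<v$, there are at most $2^v$ patterns. The second claim follows from $m\le4^n/2$. ∎

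### 3.2 Scalar Measurements

**Theorem 4 (Failure for scalar measurements).** For every $n\ge7$, some selection profile, and hence some ordering, is realised by no model of dimension one. For $n=7$, the realisable fraction of selection profiles is below $10^{-18}$.

*Proof.* Let $n=7$. Strict comparisons persist under small changes of $\mu$, so we may assume that every $\mu_i$ is non-zero. Rescaling the measurements then gives $\mu=\mathbf 1$ and leaves the 28 entries of $K$. The number of pairs of equally sized subsets is

$$2\left\{\binom72+\binom{21}2+\binom{35}2\right\}=1652.$$

For two $k$-subsets, (3) now has degree at most $2k-1\le11$. Warren's bound allows at most

$$(4e\cdot11\cdot1652/28)^{28}<7057^{28}<10^{108}$$

profiles, whereas there are $(7!\,21!\,35!)^2>10^{126}$ in all. For $n>7$, no extension of an unrealisable profile on $[7]$ is realisable. ∎

### 3.3 Identification from Few Subsets

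Bounded dimension also changes the usual conclusion about exhaustive evaluation.

**Proposition 5 (Generic identification of all values).** For every $n$ and $d$, there is a family $\mathcal F$ of at most $v\{1+\log_2(D+1)\}$ subsets such that every $q(S)$ is a rational function of $(q(T))_{T\in\mathcal F}$. Outside a Lebesgue-null set of models, the values on $\mathcal F$ therefore determine all values.

The proof is in Appendix A. For almost every scalar model, the exact error probabilities of $O(n^2\log n)$ fixed subsets identify the best subset of each size.

## 4 Value-Specific Perturbation

We now construct models whose freedom matches the count in Lemma 3.

### 4.1 Invisible Directions

A *network* is a finite multigraph with a distinguished ground vertex, in which each edge is owned by one measurement. The other vertices carry the latent vector

$$Z=\mathbf 1\theta+\Sigma^{1/2}\xi,\qquad\Sigma\succ0,$$

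and the ground carries zero. A measurement records the difference across each edge that it owns. This defines a limit model with value $q(S;\Sigma)$. Let $C(S)$ be the set of non-ground vertices connected to the ground by edges owned by members of $S$.

**Theorem 6 (Directional derivatives in a network).** The map $\Sigma\mapsto q(S;\Sigma)$ is smooth, and $q(S;I)=|C(S)|$. For non-ground vertices $u,u'$, possibly equal, put $\Delta=-(e_ue_{u'}^\top+e_{u'}e_u^\top)/2$. Then

$$\left.\frac{\mathrm d}{\mathrm d\eta}\,q(S;I+\eta\Delta)\right|_{\eta=0}=\mathbf 1\{u,u'\in C(S)\}. \tag{4}$$

*Proof.* Let $V_S$ be the span of the contrasts recorded by $S$. The claims are immediate if $V_S=0$. Otherwise, let the rows of $A$ be a basis of $V_S$. By (2),

$$q(S;\Sigma)=\mathbf 1^\top A^\top(A\Sigma A^\top)^{-1}A\mathbf 1.$$

At $\Sigma=I$, the value is $\mathbf 1^\top\beta$ and the derivative is $-\beta^\top\Delta\beta$, where $\beta=A^\top(AA^\top)^{-1}A\mathbf 1$ is the projection of $\mathbf 1$ on $V_S$.

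A vector is orthogonal to $V_S$ exactly when it vanishes on $C(S)$ and is constant on each other component of the subgraph owned by $S$. Hence $\mathbf 1_{C(S)}\in V_S$ and $\mathbf 1-\mathbf 1_{C(S)}\perp V_S$. It follows that $\beta=\mathbf 1_{C(S)}$, which gives both formulas. ∎

The direction $\Delta$ is thus invisible, to first order, to the value of every subset that fails to reach both vertices. Zhang (2026) requires an invisible direction to preserve a whole observed law. Preserving only a value costs one linear constraint per subset, which leaves room for many more directions.

Let $\mathcal A$ be a *hereditary* family: its members are non-empty subsets of $[n]$, and it contains all their non-empty subsets. Choose an owner $o(a)\in a$ for each $a\in\mathcal A$. The *subset tree* has vertex set $\mathcal A\cup\{\varnothing\}$ and ground $\varnothing$. Each $a$ is joined to $a\setminus\{o(a)\}$ by an edge owned by $o(a)$.

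**Corollary 7 (Independent control of values).** In a subset tree, $q(S;I)=|\{a\in\mathcal A:a\subseteq S\}|$, and the following hold.

(i) Let $\mathcal U=\{a\cup b:a,b\in\mathcal A\}$. As $\Sigma$ varies, $(q(T;\Sigma))_{T\in\mathcal U}$ takes every value in a neighbourhood of its value at $I$.

(ii) If $\mathcal A$ consists of subsets of $U$ and is invariant under a transitive group on $U$, then owners can be chosen so that no measurement owns more than $\lceil|\mathcal A|/|U|\rceil$ edges.

*Proof.* The edges on the path from $a$ to the ground are owned by exactly the elements of $a$. Hence $C(S)=\{a\in\mathcal A:a\subseteq S\}$. For $T=a\cup b$, equation (4) supplies a direction with derivative $\mathbf 1\{T\subseteq S\}$. Indexed by $S,T\in\mathcal U$ in order of size, these derivatives form a triangular matrix with unit diagonal. The inverse function theorem proves (i).

For (ii), transitivity gives $\sum_{a\ni i}1/|a|=|\mathcal A|/|U|$ for every $i\in U$. A subfamily with union $W$ therefore has at most $|W||\mathcal A|/|U|$ members. Apply Hall's theorem with $\lceil|\mathcal A|/|U|\rceil$ copies of each element. ∎

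Part (i) is exact: one value on $\mathcal U$ can be moved while all the others on $\mathcal U$ stay fixed. The model has only $|\mathcal A|$ coordinates in total, but $\mathcal U$ can have order $|\mathcal A|^2$ members.

### 4.2 Selection Profiles

**Theorem 8 (Dimension of the selection problem).** With $m=\lceil n/2\rceil$,

$$(1-o(1))\frac{2^{n/2}}{n}\le d_{\rm sel}(n)\le\left\lceil\frac{2^m}{m}\right\rceil+m\le(2\sqrt2+o(1))\frac{2^{n/2}}{n}.$$

*Proof.* The binomial distribution has entropy at most $\log_2(n+1)$, so

$$\log_2\prod_k\binom nk!\ \ge\ \sum_k\binom nk\log_2\frac{\binom nk}{e}\ \ge\ 2^n\{n-\log_2(n+1)-\log_2e\}.$$

If every profile is realised, Lemma 3 forces $D(D+3)\ge(1-o(1))2^n$. This is the lower bound.

For the upper bound, split $[n]$ into sets $L$ and $R$ of sizes $m$ and $n-m$. Let $\mathcal A$ consist of the non-empty subsets of $L$ and those of $R$. Corollary 7(ii), applied to each part, gives at most $\lceil2^m/m\rceil$ coordinates per measurement. The value at $I$ is

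$$2^{|S\cap L|}+2^{|S\cap R|}-2.$$

The function $h(j)=2^mj-2^j+1$ increases on $\{0,\dots,m\}$ and vanishes at zero. By Lemma 2(ii), we can add $h(|S\cap L|)+h(|S\cap R|)$ using at most $m$ further coordinates per measurement. The total value is then $2^m|S|$, so all equally sized subsets are tied.

Every non-empty subset belongs to $\mathcal U$. Given a profile, let $\pi(S)$ be the position of $S$ among the subsets of its size. For small $\eta>0$, Corollary 7(i) provides the values $2^m|S|+\eta\pi(S)$ on all non-empty $S$. Lemma 2(i) gives an ordinary model with this profile. ∎

### 4.3 Fixed Budgets

**Theorem 9 (Dimension at a fixed subset size).** For each fixed $k\ge2$, we have $d_k(n)=\Theta(n^{k/2-1})$ as $n\to\infty$.

*Proof idea.* For even $k$, every $k$-subset is a union of two halves, and Corollary 7 applies. For odd $k$, the extra element is represented as the intersection of two lines in a finite plane, with one line attached to each half. Appendix B gives the construction and the lower bound.

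Scalar measurements can therefore rank all pairs arbitrarily, whereas arbitrary rankings of triples need order $\sqrt n$ coordinates.

### 4.4 Number of Orderings

**Theorem 10 (Realisable orderings in every dimension).** There is an absolute constant $c>0$ such that, for all $n\ge2$ and $d\ge1$,

$$c\min\{n^3d^2,n2^n\}\le\log_2N(n,d)\le5\min\{n^3d^2,n2^n\}.$$

In particular, scalar models realise $2^{\Theta(n^3)}$ orderings.

*Proof idea.* A subset tree controls order $\min\{n^2d^2,2^n\}$ values, and each must contribute order $n$ bits to the ordering. For large $d$, it suffices to permute these values among themselves. For small $d$, a third of the measurements form a scale with exponentially many marks, against which each controlled value is placed. See Appendix B.

## 5 Unrestricted Orderings

An arbitrary ordering need not lie near the tied values $2^m|S|$. We instead approximate any monotone function within a factor depending only on $n$, and then choose a function whose gaps exceed that factor.

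**Lemma 11 (A block that serves many subsets).** Let $L,R\subseteq[n]$ be disjoint and let $t\ge1$ be an integer. There is a constant $c>0$ with the following property. For every monotone $f:2^{[n]}\to[0,\infty)$, some limit model of dimension at most $t2^{|L|}+2^{|R|}$ satisfies, for non-empty $S$:

(i) $q(S)\le2^nf(S)$;

(ii) $q(S)\ge cf(S)$ if $S\subseteq L\cup R$ and $2^{|R\setminus S|}\le t$.

We say that the block *serves* the subsets described in (ii).

**Theorem 12 (Dimension for all orderings).** With $\varphi=(1+\sqrt5)/2$,

$$(1-o(1))\frac{2^{n/2}}n\le d_{\rm all}(n)\le8n^2(n+1)\varphi^{n+1}.$$

*Proof idea.* A block splits the target into one summand for each subset of $R$. For a served subset, the measurements in $R$ leave at most $t$ summands invisible. The measurements in $L$ supply $t$ more linear forms, which resolve those summands at the precision prescribed by $f$. A covering argument serves every subset, at a cost governed by the coefficients $\binom{n-j}{j}\le\varphi^n$. Appendix C proves both statements.

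## 6 Related Work

The dimension problem draws on measurement selection, sign-pattern counting and linear secret sharing.

### 6.1 Measurement Selection and Protocol Value

Elashoff et al. (1967), Toussaint (1971) and Cover (1974) gave small examples of anomalous rankings. Cover and Van Campenhout (1977), the closest earlier work, proved the general existence theorem for normal models. Our results exclude its scalar version and quantify the dimension it needs. Zhang (2026) supplies the use of invisible covariance directions and of a directional derivative to certify a change in value. That paper applies them to one realised protocol and one alternative, and does not study which orderings are possible.

### 6.2 Sign Patterns and Quadratic Representations

Counting parameters to exclude combinatorial patterns is a standard technique. Cover (1967) counted linearly inducible orderings, and Warren (1968) gave the polynomial bound used here. Boege et al. (2024) showed that almost all admissible sign patterns of principal minors are not representable. Writing each subset as a union of two members of a small family is the pairwise-cover idea of Anthony et al. (2017), who obtain the orders $2^{n/2}$ and $n^{k/2}$ for auxiliary variables in quadratic binary optimisation. Theorem 6 makes that idea available for Gaussian values.

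### 6.3 Linear Secret Sharing

A noiseless limit model is a monotone span program, and networks correspond to the span programs for graph connectivity (Karchmer and Wigderson, 1993). Lemma 2(ii) adapts Shamir (1979). The exponent $n/2$ appears as a counting lower bound for span programs in Babai et al. (1999).

The layout of Lemma 11 combines the sharing rules of Ito et al. (1987) with the two-party linear protocol of Gay et al. (2015). We also recall a 2026 announcement by O. Nir of linear schemes of size about $2^{n/2}$ for Boolean access structures, though we have not verified that reference. We claim no novelty for the layout. Dividing the subsets by size and covering them at random follows work on general access structures (Liu and Vaikuntanathan, 2018; Applebaum and Nir, 2021).

These schemes realise one monotone Boolean function. An ordering is a chain of $2^n-1$ such functions, so treating them separately multiplies the size by about $2^n$. Lemma 11 handles the whole chain in one block.

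## 7 Discussion

The possible-orderings theorem should be quoted with its dimension requirement. Scalar normal features with a common covariance have values tied together by many algebraic relations, and most rankings cannot occur. Complete freedom among equally sized subsets appears only when the total number of coordinates reaches the square root of the number of subsets. These statements concern information, and Proposition 5 does not give a fast algorithm for subset selection.

Two questions remain. First, Theorem 12 places the exponential growth rate of $d_{\rm all}(n)$ between $\sqrt2$ and $\varphi$ without determining it. Second, the smallest $n$ with an unrealisable scalar profile lies between four and seven, since Corollary 7 with $\mathcal A$ equal to the singletons realises every profile for $n\le3$. Theorem 4 is a counting argument and does not exhibit a particular forbidden profile.

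## 8 Conclusion

Scalar Gaussian measurements do not realise all orderings of their subsets. For the comparisons that arise in selecting a fixed number of measurements, the necessary and sufficient dimension is $\Theta(2^{n/2}/n)$. Invisible directions attain this bound by converting a constant fraction of the covariance parameters into independently adjustable subset values.

## Appendix A. Proofs for Limit Models and Identification

### A.1 Basic Operations

For Lemma 2(i), take $K_\tau=\tau BB^\top+GG^\top+\tau^{-1}I$. The minimum-norm formula gives

$$q_\tau(S)=\min_{\zeta,\xi}\left\{\tau^{-1}\|\zeta\|^2+\|\xi\|^2+\tau\|\mu_S+B_S\zeta+G_S\xi\|^2\right\}.$$

Substituting a minimiser of (2) shows that $\limsup_{\tau\to\infty}q_\tau(S)\le q(S)$. The minimisers $\xi_\tau$ are therefore bounded, and the distance from $\mu_S+G_S\xi_\tau$ to the range of $B_S$ tends to zero. That range is closed, so every limit point of $\xi_\tau$ is feasible in (2) for some $\zeta$. Hence $\liminf q_\tau(S)\ge q(S)$.

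For (ii), give each $i\in U$ the coordinate

$$\sqrt c\,\theta+\xi+\sum_{l=1}^{r-1}i^l\zeta_l.$$

The constraint in (2) asks for a polynomial of degree below $r$, with constant term $\sqrt c+\xi$, that vanishes on $S\cap U$. If $|S\cap U|\ge r$, the polynomial is zero and $\xi^2=c$. Otherwise, because $0\notin U$, interpolation gives a solution with $\xi=0$.

For (iii) with $a\ne\varnothing$, give a new nuisance parameter to every member of $a$ but one. Give the last member $W$ minus their sum. All these coordinates can be made zero exactly when $W=0$, while any proper subfamily can be made zero for every $W$. For $a=\varnothing$, give $W$ to every measurement. ∎

### A.2 Generic Identification

For Proposition 5, let $E$ be the field of real rational functions in the $v$ parameters, and let $F$ be the subfield generated by the values. Choose $r\le v$ values forming a transcendence basis of $F$, and let $F_0$ be the field they generate. Complete them to a transcendence basis of $E$ with a list $x$ of $v-r$ parameters.

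The degree $[E:F_0(x)]$ equals the number of points in a general complex fibre of the map given by this basis. Those points are isolated solutions of $v-r$ linear equations and $r$ equations $P_T-c_T\det K_T=0$, each of degree at most $D+1$. Bézout's theorem bounds their number by $(D+1)^r$. Since $x$ is algebraically independent over $F$,

$$[F:F_0]=[F(x):F_0(x)]\le(D+1)^r.$$

Adjoining a value outside the current field at least doubles the degree over $F_0$. At most $r\log_2(D+1)$ further values therefore generate $F$.

Let $\mathcal F$ index all the chosen values. For each $S$, we obtain an identity $Q(q_{\mathcal F})\,q(S)=P(q_{\mathcal F})$, where $P,Q$ are polynomials and $Q(q_{\mathcal F})$ is not identically zero. It holds in every model of dimension $d$. It determines $q(S)$ outside the null set on which $Q(q_{\mathcal F})$ vanishes. ∎

## Appendix B. Proofs for Value-Specific Perturbation

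### B.1 Fixed Budgets

Constants in this proof of Theorem 9 depend on $k$. If every order on the $k$-subsets is realised, Lemma 3 gives $\binom nk!\le(22n^{2k})^v$. Taking logarithms yields $v=\Omega(n^k)$, and hence $d=\Omega(n^{k/2-1})$.

For the upper bound, let $j=\lfloor k/2\rfloor$ and let $\mathcal A$ contain all non-empty sets of size at most $j$. Corollary 7(ii) gives an owner map in which each measurement owns $O(n^{j-1})$ sets. If $k=2j$, all $k$-subsets belong to $\mathcal U$ and have the same value at $I$. Corollary 7(i) orders them arbitrarily.

Now let $k=2j+1$ and $n\ge k^2$. Choose a prime $p\in[\sqrt n,2\sqrt n]$ and identify $[n]$ with a subset of $\mathbb F_p^2$. Let $\mathcal L$ consist of the lines in $k+1$ parallel classes. Form a network with vertices $(\ell,a)$, for $\ell\in\mathcal L$ and $a\in\mathcal A\cup\{\varnothing\}$, and a separate ground. Its edges are as follows.

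- Each $i\in\ell\cap[n]$ owns an edge from the ground to $(\ell,\varnothing)$.
- For $a\ne\varnothing$, measurement $o(a)$ owns an edge from $(\ell,a)$ to $(\ell,a\setminus\{o(a)\})$.

Each measurement owns $O(pn^{j-1})=O(n^{k/2-1})$ edges, and

$$C(S)=\{(\ell,a):\ \ell\cap S\ne\varnothing,\ a\subseteq S\}.$$

Put $b=\sum_{i=0}^j\binom ki$. At $I$, the value of a $k$-subset is $b$ times the number of lines of $\mathcal L$ that it meets. By Lemma 2(ii), we can add

$$b\sum_{\ell\in\mathcal L}\sum_{r=2}^k\mathbf 1\{|S\cap\ell|\ge r\}$$

with $k^2-1$ further coordinates per measurement. Every $k$-subset then has value $b\sum_\ell|S\cap\ell|=bk(k+1)$.

Write a given $k$-subset as a disjoint union $T=\{i\}\cup a\cup a'$ with $|a|=|a'|=j$. At most $k-1$ of the $k+1$ lines of $\mathcal L$ through $i$ meet $a\cup a'$. Choose two others, $\ell$ and $\ell'$. A $k$-subset $S$ reaches both $(\ell,a)$ and $(\ell',a')$ exactly when it contains $a\cup a'$ and its remaining element lies in $\ell\cap\ell'=\{i\}$.

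The derivative (4) on $k$-subsets is therefore $\mathbf 1\{S=T\}$. By the inverse function theorem, the tied values can be separated in any order. Lemma 2(i) completes the proof. ∎

### B.2 Number of Orderings

The upper bound in Theorem 10 follows from Lemma 3, the inequality $(n+2)D(D+3)\le5nD^2$, and $N(n,d)\le(2^n)!$.

For the lower bound, it suffices to count strict patterns on a fixed list of pairs. Indeed, none of the polynomials (3) with $S\ne T$ vanishes identically, as independent measurements with values $2^i$ show. Lemma 2(i) and a small perturbation thus extend each strict pattern to a realised ordering. Since $N(n,d)\ge2$, we may also assume that $n$ exceeds an absolute constant.

**The controlled values.** On a set of size $m$, build a family by adding orbits of non-empty subsets under cyclic rotation, in order of subset size. Stop when all subsets are used or the next orbit would raise the count above $md$. The singletons always fit, and each orbit has at most $m$ members. The resulting family is hereditary and invariant, and its size $s$ satisfies

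$$\tfrac12\min\{md,2^m-1\}\le s\le md.$$

Place copies on disjoint $m$-sets $L$ and $R$. By Corollary 7, the subset tree of their union can be given dimension at most $d$. It controls the $s^2$ sets $a\cup b$ with $a$ in the first copy and $b$ in the second.

Group these sets by $(|a|,|b|)$. Values at $I$ agree within each group. A member of size $h$ forces $2^h-1$ members in its hereditary family, so the number of groups is

$$\kappa\le\log_2^2(s+1)\le m^2.$$

**Large dimension.** Suppose $d\ge2^{n/8}$, and take $m=\lfloor n/2\rfloor$. Each group can be ordered arbitrarily. If the group sizes are $M_1,\dots,M_\kappa$, convexity of $x\log x$ gives

$$N(n,d)\ge\prod_jM_j!\ge\left(\frac{s^2}{e\kappa}\right)^{s^2}.$$

For large $n$ we have $s/m\ge2^{n/8-1}$, so the base is at least $2^{n/5}$. Hence $\log_2N(n,d)\ge ns^2/5=\Omega(\min\{n^3d^2,n2^n\})$.

**Small dimension.** Suppose $d<2^{n/8}$, and take $m=\lfloor n/3\rfloor$. For large $n$, we have $s\ge md/2$ and $\kappa\le s^2/2$. Give $m$ measurements outside $L\cup R$ one independent coordinate each, with values $\eta,2\eta,\dots,2^{m-1}\eta$.

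Choose a representative $T_0$ in each group and hold its value fixed. As $W$ ranges over subsets of the new measurements, $q(T_0\cup W)$ takes the values $q(T_0)+\eta j$ for $0\le j<2^m$. For sufficiently small $\eta$, Corollary 7(i) allows us to set

$$q(T)=q(T_0)+\eta\left(j_T+\tfrac12\right)$$

simultaneously for all other members $T$ of all groups, with arbitrary $j_T\in\{0,\dots,2^m-1\}$. The comparisons of $T$ with the sets $T_0\cup W$ are strict and determine $j_T$. Therefore $\log_2N(n,d)\ge ms^2/2=\Omega(n^3d^2)$. ∎

## Appendix C. Proofs for Unrestricted Orderings

### C.1 A Single Block

For Lemma 11, introduce variables $w_z$, for $z\subseteq R$, with $\sum_zw_z=\theta$. Formally, the $w_z$ with $z\ne R$ are nuisance parameters, and $w_R$ is $\theta$ minus their sum. Each measurement $i\in R$ records, without noise, every $w_z$ with $i\notin z$.

Choose unit vectors $u_z\in\mathbb R^t$ such that any $t$ or fewer are linearly independent; normalised Vandermonde columns will do. There is $\sigma>0$, independent of $f$, such that

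$$\Big\|\sum_z\gamma_zu_z\Big\|^2\ge\sigma\sum_z\gamma_z^2 \tag{5}$$

whenever at most $t$ coefficients are non-zero. For each $a\subseteq L$, take an independent noise vector $\xi_a\in\mathbb R^t$ and define

$$W_a=\sum_{z\subseteq R}\sqrt{f(a\cup z)}\,w_zu_z+\xi_a.$$

Apply Lemma 2(iii) to each coordinate of $W_a$, with the set $a$. No measurement has more than $t2^{|L|}+2^{|R|}$ coordinates.

Let $S$ be non-empty, and put $x=S\cap L$ and $y=S\cap R$. The constraints in (2) say that $w_z=0$ unless $z\supseteq y$, and that $W_a=0$ for every $a\subseteq x$. Consequently,

$$q(S)=\min\left\{\sum_{a\subseteq x}\Big\|\sum_{y\subseteq z\subseteq R}\sqrt{f(a\cup z)}\,w_zu_z\Big\|^2:\ \sum_{y\subseteq z\subseteq R}w_z=1\right\}.$$

Taking $w_y=1$ and all other $w_z=0$ gives $q(S)\le\sum_{a\subseteq x}f(a\cup y)\le2^nf(S)$. This proves (i).

If $S$ is served, then $S=x\cup y$ and at most $t$ sets $z$ occur. Retain only the term $a=x$. By (5), monotonicity and the Cauchy–Schwarz inequality, it is at least

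$$\sigma\sum_zf(x\cup z)w_z^2\ \ge\ \sigma f(S)\sum_zw_z^2\ \ge\ \frac{\sigma}{t}f(S).$$

This proves (ii). ∎

### C.2 Covering All Subsets

The lower bound in Theorem 12 follows from Theorem 8. For the upper bound, assign a type to each non-empty $S$. Let $m$ be the least integer with $m+|S\cap[m]|\ge n$, and put $j=|S\cap[m]|$. This sum increases in steps of one or two, so $m+j\in\{n,n+1\}$. There are at most $2n$ types $(m,j)$. Fix one and take $L=[n]\setminus[m]$, so that $|L|\le j$.

**Case $2j>m$.** The single block with $R=[m]$ and $t=2^{m-j}$ serves every set of this type. Its dimension is at most $2^{n-j}+2^m\le2^{m+1}$. Since $3m/2<n+1$ and $2^{2/3}<\varphi$, this is at most $2\varphi^{n+1}$.

**Case $2j\le m$.** Use blocks with $R\subseteq[m]$, $|R|=2j$ and $t=2^j$. Each has dimension at most $2\cdot4^j$ and serves the sets of this type with $S\cap[m]\subseteq R$.

A uniformly random $R$ contains a given $j$-subset with probability $\rho=\binom{2j}j/\binom mj$. Among $\lceil n/\rho\rceil\le2n/\rho$ independent choices, the probability that some $j$-subset is missed is at most $2^ne^{-n}<1$. A covering family of that size therefore exists. Since $\binom{2j}j\ge4^j/(n+1)$, its total dimension is at most $4n(n+1)\binom mj$. The binomial theorem gives

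$$\binom mj\varphi^{-2j}\varphi^{-(m-j)}\le(\varphi^{-2}+\varphi^{-1})^m=1,$$

so $\binom mj\le\varphi^{m+j}\le\varphi^{n+1}$.

Stack the blocks for all types. The resulting limit model has dimension at most $8n^2(n+1)\varphi^{n+1}$, and the list of triples $(L,R,t)$ does not depend on $f$. By Lemma 11, there are constants $0<c_n\le C_n$, depending only on $n$, such that

$$c_nf(S)\le q(S)\le C_nf(S)\qquad\text{for all }S\ne\varnothing.$$

Given an ordering, let $\pi(S)$ be the position of $S$ in it, and take $f(S)=\lambda^{\pi(S)}$ with $\lambda>C_n/c_n$. This function is monotone, and the displayed bounds, together with $q(\varnothing)=0$, give $q(S)<q(T)$ whenever $S\prec T$. Lemma 2(i) yields an ordinary model with the same ordering. ∎
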